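# The Gradient Spectrum of Adam at the Edge of Stability: Energy Transfer, a Universal Law, and Incomplete Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

The active curvature of Adam is the mean of a probability measure, the distribution of the gradient over the eigenvalues of the preconditioned Hessian. We study this measure near a nondegenerate minimum as $\beta_1,\beta_2\to1$ with $\kappa=(1-\beta_2)/(1-\beta_1)$ fixed. Fluctuations of the second moment inject energy near the edge and transfer it to flatter directions. For Hessians with a Hadamard eigenbasis and any finely spaced spectrum, and for $\kappa\le2$, we prove that this transfer selects a universal time-averaged measure, a Wachter law depending only on $\kappa$. For $\kappa\le1$ we also exhibit open sets of Hessians and initial states on which the law persists for all time. There the normalized sharpness stays arbitrarily close to the threshold $2$, yet at most steps the active curvature is close to $(2+\kappa)/(1+\kappa)$ and consecutive gradients have cosine close to $-1/(1+\kappa)$. For $\beta_1=\beta_2$ these values are $3/2$ and $-1/2$.

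## 1 Introduction

Full-batch Adam (Kingma and Ba, 2015) often trains with its normalized sharpness near the stability threshold $2$ (Cohen et al., 2022). Fong and Yang (2026) proposed tracking a second quantity, the *active curvature* $W_{\rm act}$, which is the preconditioned curvature along the preconditioned gradient. They proved that second-moment feedback restores it toward the edge in several settings, and connected it to the reversal of consecutive gradients.

They also noted that $W_{\rm act}$ is the mean of the spectral measure of the gradient. If the motion has period two, this measure is a point mass at $2$. In their full-batch Adam experiments at $\beta_1=0.9$, however, the active curvature lies consistently below the sharpness. This suggests a finer question: *how does Adam distribute its gradient over the spectrum?*

We answer it in a regime of long memory. The second moment of each coordinate records the beats between eigenmodes. Fed back through the preconditioner, these beats move energy from sharper modes to flatter ones. The gradient therefore spreads over a band below the edge. When curvature is measured relative to the sharpness, the resulting distribution is

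$$
\mu_\kappa(d\lambda)=\frac1{\pi\kappa\lambda}\sqrt{\frac{(1+\kappa)^2\lambda-1}{1-\lambda}}\,d\lambda,
\qquad z_*:=\frac1{(1+\kappa)^2}<\lambda<1. \tag{1}
$$

This is a member of the family of Wachter (1980), although nothing in our problem is random.

We make three contributions.

- **Energy transfer.** We derive the slow dynamics of Adam below the edge for a general Hessian, and compute the active curvature at all its equilibria (Section 3.1).
- **A universal law.** For Hadamard eigenbases, the time-averaged gradient spectrum is (1), up to an error controlled only by the largest eigenvalue gap. No convergence to an equilibrium is assumed (Section 3.2).
- **Incomplete reversal.** On open sets of Hessians and initial states, discrete Adam realizes (1) at most steps of an infinite run. It stays at the edge while its gradient is far from reversing (Section 4).

These results include momentum and allow non-quadratic objectives. To our knowledge, the law (1) has not been proposed for Adam before, even heuristically. Appendix A discusses related work.

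## 2 Setup and spectral quantities

**Adam.** Let $f\in C^4(\mathbb R^n)$ have a local minimum at $0$, with $f(0)=0$ and $H:=\nabla^2f(0)\succ0$. With $g_t=\nabla f(x_t)$, uncorrected Adam is

$$
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)g_t, & v_{t+1}&=\beta_2v_t+(1-\beta_2)g_t\odot g_t,\\
x_{t+1}&=x_t-\eta D_t^{-1}m_{t+1}, & D_t&=\operatorname{diag}(\sqrt{v_{t+1}}+\varepsilon).
\end{aligned}
$$

We fix $f$, $\eta>0$ and $\kappa>0$, and take

$$
\beta_1=1-h,\qquad \beta_2=1-\kappa h,\qquad 0\le\varepsilon=O(h^2),\qquad h\to0 .
$$

Put $c=(1-\beta_1)/(1+\beta_1)$. The oscillation at the edge has size $c\eta$, so we use the *rescaled state* $(X,M,d)$ defined by

$$
x_t=c\eta X_t,\qquad m_t=c^2\eta M_t,\qquad \sqrt{v_t}+\varepsilon=c\eta\,d_t .
$$

Initial states are given in these variables. We identify $d$ with the diagonal matrix $\operatorname{diag}(d)$.

**The gradient spectrum.** Following Fong and Yang (2026), let

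$$
P_t=c\eta D_t^{-1/2}\nabla^2f(x_t)D_t^{-1/2},\qquad
\hat z_t=\frac{D_t^{-1/2}g_t}{\|D_t^{-1/2}g_t\|},\qquad
W_{{\rm act},t}=\hat z_t^\top P_t\hat z_t .
$$

The frozen stability boundary is $\lambda_{\max}(P_t)=2$. Let $P_t$ have orthonormal eigenvectors $u_{j,t}$ and decreasing eigenvalues $w_{j,t}$. The *gradient spectrum* is

$$
\nu_t=\sum_j\langle u_{j,t},\hat z_t\rangle^2\,\delta_{w_{j,t}/w_{1,t}} .
$$

Its mean is $W_{{\rm act},t}/\lambda_{\max}(P_t)$. In time averages we weight each step by the squared size of its gradient relative to the preconditioner:

$$
\bar\nu_{h,T}=\frac{\sum_{t<T/h}\omega_t\nu_t}{\sum_{t<T/h}\omega_t},\qquad
\omega_t=\frac{g_t^\top D_t^{-1}g_t}{\operatorname{tr}D_t}.
$$

**The limit law.** By Stieltjes inversion, $\mu_\kappa$ is the probability measure satisfying

$$
\Phi_*(z):=1+\kappa z\int\frac{\mu_\kappa(d\lambda)}{z-\lambda}=\sqrt{\frac{1-(1+\kappa)^2z}{1-z}},\qquad z\notin[z_*,1].
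$$

Expanding at $\infty$ and at $0$ gives

$$
\int\lambda\,d\mu_\kappa=\frac{2+\kappa}{2+2\kappa},\qquad \int\lambda^{-1}d\mu_\kappa=1+\frac\kappa2 . \tag{2}
$$

## 3 Adam spreads its gradient over a universal band

### 3.1 General Hessians: the transfer equations

Consider preconditioners $d$ for which $d^{-1/2}Hd^{-1/2}$ has simple eigenvalues $2>w_1>\dots>w_n>0$, with orthonormal eigenvectors $u_j=(u_{ij})_i$. At $h=0$, mode $j$ rotates by the angle $\phi_j=\arccos(1-w_j)$ and conserves an action $J_j$. For $J_j>0$ put

$$
b_j=J_j\,w_j^{3/2}(2-w_j)^{-1/2},\qquad K_{jk}=\sum_i\frac{u_{ij}^2u_{ik}^2}{d_i}.
$$

Thus $K_{jk}$ measures how much two modes share coordinates. The next proposition identifies $b_j$ as the gradient mass of mode $j$.

**Proposition 3.1 (Transfer equations).** *In this region there are coordinates $I=(d,J)$ and $\theta\in\mathbb T^n$, defined locally in $d$ and independent of $h$, such that*

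$$
d^{-1/2}HX=\sum_j\sqrt{2b_j}\cos\theta_j\,u_j \tag{3}
$$

*and, uniformly for $I$ in compact sets,*

$$
I_{t+1}=I_t+hF(I_t,\theta_t)+O(h^2),\qquad \theta_{t+1}=\theta_t+\phi(I_t)+O(h). \tag{4}
$$

*The function $F$ is smooth and contains only harmonics $e^{ik\cdot\theta}$ with $\|k\|_1\le4$. Its $d$-components contain only $\|k\|_1\le2$. Its mean over $\theta$ is the vector field*

$$
\dot d_i=\frac\kappa2\Big(\sum_ju_{ij}^2b_j-d_i\Big),\qquad
\frac{\dot J_j}{J_j}=-1+\frac{\kappa K_{jj}b_j}{4(2-w_j)}-\kappa\sum_{k\ne j}\frac{w_jK_{jk}b_k}{w_j-w_k}. \tag{5}
$$

Dots refer to the slow time $\tau=ht$. The three terms in the second equation are damping by momentum, pumping of a mode by its own second-moment fluctuation, and transfer. The pumping is strongest near the edge. The transfer makes each mode gain from the sharper modes and lose to the flatter ones.

**Corollary 3.2 (Active curvature at equilibrium).** *At an equilibrium of (5), let $\pi_j=b_j/\sum_kb_k$ and $o_j=K_{jj}b_j$. Then $0\le o_j\le1$ and*

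$$
\sum_j\pi_jw_j=\frac{2+\kappa}{1+\kappa}+\frac\kappa{1+\kappa}\sum_j\pi_jo_j\Big(w_j-\frac54\Big).
$$

Both statements are proved in Appendix B. A single mode has $o_1=1$ and $w_1=2-\kappa/4$. At the other extreme, no mode dominates the second moment on its own coordinates and all $o_j$ are small. The active curvature is then near $(2+\kappa)/(1+\kappa)$, whatever the Hessian.

### 3.2 Flat Hessians: the universal law

We now determine the whole measure, without assuming equilibrium. Call $H$ *flat* if

$$
H=U\operatorname{diag}(\lambda_1,\dots,\lambda_n)U^\top,\qquad U^\top U=I,\quad U_{ij}=\pm n^{-1/2},\quad 1=\lambda_1>\dots>\lambda_n>0 .
$$

The normalization $\lambda_1=1$ only rescales $f$ and $\varepsilon$. Walsh–Hadamard matrices supply such a $U$ whenever $n$ is a power of two. In a diagonal Hessian different modes share no coordinates, while in a flat one they share all of them.

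Let $\Delta$ be the length of the longest open subinterval of $(z_*,1)$ containing no $\lambda_j$.

**Theorem 3.3 (Universal gradient spectrum).** *Let $0<\kappa\le2$ and let $H$ be flat. Start Adam from $M_0=0$ and $d_0=\bar d\,\mathbf 1$ with $\bar d>1/2$. For almost every $(X_0,\bar d)$, the limits*

$$
\bar\nu_T=\lim_{h\to0}\bar\nu_{h,T},\qquad w(\tau)=\lim_{h\to0}\lambda_{\max}(P_{\lfloor\tau/h\rfloor})
$$

*exist for all $T>0$ and $\tau\ge0$, the first in the weak sense. Let $\bar\nu$ be any limit point of $\bar\nu_T$ as $T\to\infty$.*

1. ***Support.*** *The measure $\bar\nu$ is supported in $(z_*,1]$.*
2. ***Law.*** *For every polynomial $\chi$,*
$$
\Big|\int\chi\,d\bar\nu-\int\chi\,d\mu_\kappa\Big|\le C_{\kappa,\chi}\sqrt\Delta .
$$
3. ***Sharpness.*** *We have $w(\tau)<2$ for all $\tau$, and $\limsup_{\tau\to\infty}w(\tau)\ge2-C_\kappa\sqrt\Delta$.*

*The constants depend only on their subscripts.*

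The eigenvalues may have any density and may cluster arbitrarily. As $\Delta\to0$, the gradient spectrum retains no trace of them. By (2), the mean ratio of active curvature to sharpness tends to $(2+\kappa)/(2+2\kappa)$.

The proof, in Appendices C and D, compares two one-sided bounds. No mode can keep growing exponentially, which gives one inequality for the time average. The time average is also a mixture of stationary regimes whose surviving modes do not decay exponentially, which gives the opposite inequality. An identity for the square of a Stieltjes transform closes the gap.

## 4 Incomplete gradient reversal

Theorem 3.3 sends $h\to0$ before $T\to\infty$. The next theorem holds at fixed $h$ for all time, needs no weights, and survives arbitrary small perturbations of the Hessian.

**Theorem 4.1 (The law persists for all time).** *Let $0<\kappa\le1$ and $\delta>0$. For every sufficiently large power of two $n$, there is a nonempty open set $\mathcal H$ of positive definite $n\times n$ matrices with the following property. If $H\in\mathcal H$, there are $h_0>0$ and a nonempty open set of rescaled initial states from which, for every $h<h_0$,*

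$$
2-\delta<\lambda_{\max}(P_t)<2\qquad\text{for all }t\ge0 .
$$

*Moreover, on a set of steps of lower density at least $1-\delta$, the $1$-Wasserstein distance from $\nu_t$ to $\mu_\kappa$ is less than $\delta$, and*

$$
\Big|W_{{\rm act},t}-\frac{2+\kappa}{1+\kappa}\Big|<\delta,\qquad
\Big|\cos(g_t,g_{t+1})+\frac1{1+\kappa}\Big|<\delta,\qquad
\Big|\frac{f\big(\frac{x_t+x_{t+1}}2\big)}{f(x_t)}-\frac\kappa{2+\kappa}\Big|<\delta .
$$

The proof is in Appendix E. It places the eigenvalues so that all modes carry equal mass, and shows that the resulting equilibrium of (5) is stable. Theorem 3.3 shows that the law is not an artifact of this placement.

Sharpness at the threshold therefore does not force period-two motion. When $\beta_1=\beta_2$, consecutive gradients meet at about $120^\circ$, and the midpoint of consecutive iterates retains a third of the excess loss. Full reversal is recovered as $\kappa\to0$.

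## 5 Conclusion

Besides holding Adam near the edge, the second moment redistributes the gradient below it. In the settings above, the ratio of the two memory rates determines the whole distribution.

The results have limits. They concern trajectories started at the scale of the oscillation, and they give no explicit $h_0$. For a general flat spectrum we prove that the sharpness returns near $2$, but not that its time average is near $2$. For eigenbases far from flat we obtain only Proposition 3.1 and Corollary 3.2.

We also make no claim about neural networks. At $(\beta_1,\beta_2)=(0.9,0.99)$, Fong and Yang (2026) report a median gradient cosine of $-0.891$ on a small network, against our $-0.909$. Their GPT-2 run at $(0.9,0.95)$ has a cosine near zero, far from $-2/3$.

## Appendix A Related work

**Edge of stability.** Cohen et al. (2021, 2022) documented the phenomenon for gradient descent and for adaptive methods. The central flows of Cohen et al. (2025) model the oscillation of momentum-free methods as confined to the critical eigenspace. The rod flow of Regis and Chewi (2026) models Adam through consecutive pairs of iterates. Our results describe a regime in which the oscillation occupies a band of positive width.

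**Discrete dynamics of Adam.** The closest work is Fong and Yang (2026). With momentum, they prove restoring bounds for rank-one and diagonal quadratics, where no transfer between modes occurs. They also construct subcritical four-cycles for $\beta_2\le\beta_1^2$. Bock and Weiß (2019) found two-cycles. Loh et al. (2026) analyze two-cycles of RMSProp for general positive definite Hessians, compute invariant circles and tori numerically, and continue some circles to Adam. Tang et al. (2026) observe a spiking boundary $1-\beta_2\propto(1-\beta_1)^3$ on a scalar quadratic. Our limit lies on its non-spiking side.

**Techniques.** The averaging argument is classical (Sanders et al., 2007). Analyzing Lotka–Volterra systems through mean growth rates and invariant measures follows Hofbauer and Sigmund (1998) and Schreiber (2000). Squaring a Stieltjes transform is a standard device for the log-gas problems of Brézin et al. (1978). The nodes in Appendix E solve a form of Stieltjes' electrostatic problem (Szegő, 1975, §6.7).

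## Appendix B Proofs from Section 3.1

### B.1 Proof of Proposition 3.1

Taylor expansion gives $G_t:=g_t/(c\eta)=HX_t+hQ(X_t)+O(h^2)$, with $Q$ homogeneous quadratic. Adam becomes

$$
\begin{aligned}
M_{t+1}&=(1-h)M_t+(2-h)G_t,\qquad X_{t+1}=X_t-d_{t+1}^{-1}M_{t+1},\\
d_{i,t+1}&=d_{i,t}\Big(1+\frac{\kappa h}2Z_{i,t}\Big)+O(h^2),\qquad Z_i=\frac{(HX)_i^2}{d_i^2}-1 .
\end{aligned}
$$

Put $y=H^{1/2}X$, $\zeta=y+H^{-1/2}M$ and $A(d)=H^{1/2}d^{-1}H^{1/2}$. Writing $A_+=A(d_{t+1})$, one step is

$$
y_+=(I-A_+)y-A_+\tilde\zeta,\qquad \zeta_+=(2I-A_+)y+(I-A_+)\tilde\zeta, \tag{6}
$$

where $\tilde\zeta=(1-h)\zeta+h\tilde Q(y)+O(h^2)$ and $\tilde Q$ is homogeneous quadratic.

The matrix $A(d)$ has eigenvalues $w_j$ and orthonormal eigenvectors $a_j=w_j^{-1/2}H^{1/2}d^{-1/2}u_j$. They satisfy $d^{-1/2}H^{1/2}a_j=\sqrt{w_j}\,u_j$. In this basis define $(J,\theta)$ by

$$
y_j=\sqrt{2J_j\gamma_j}\cos\theta_j,\qquad \zeta_j=\sqrt{2J_j/\gamma_j}\sin\theta_j,\qquad \gamma_j=\sqrt{\frac{w_j}{2-w_j}} .
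$$

Then $b_j=w_j\gamma_jJ_j$, and (3) follows.

In the coordinates attached to $A_+$, the linear map $(y,\tilde\zeta)\mapsto(y_+,\zeta_+)$ in (6) preserves each $J_j$ and adds $\phi_j$ to $\theta_j$. Hence $J_j=\frac12(y_j^2/\gamma_j+\gamma_j\zeta_j^2)$ changes only through the replacements $\zeta\to\tilde\zeta$ and $A\to A_+$. To first order, $\delta A=A_+-A$ has entries

$$
\delta A_{jk}=-\frac{\kappa h}2\sqrt{w_jw_k}\sum_iu_{ij}u_{ik}Z_i .
$$

First-order perturbation theory gives $\delta w_j=\delta A_{jj}$ and $\delta a_j=\sum_{k\ne j}\delta A_{jk}a_k/(w_j-w_k)$. Up to $O(h^2)$, the change in $J_j$ is therefore

$$
-h\gamma_j\zeta_j^2+h\gamma_j\zeta_j\tilde Q_j(y)-\frac{J_j\cos2\theta_j}{w_j(2-w_j)}\,\delta A_{jj}
+\sum_{k\ne j}\frac{\delta A_{jk}}{w_j-w_k}\Big(\frac{y_jy_k}{\gamma_j}+\gamma_j\zeta_j\zeta_k\Big).
$$

This proves (4) and the claims about harmonics.

The first term has mean $-hJ_j$. The second is cubic in $(y,\zeta)$ and has mean zero. By (3), the remaining means over $\theta$ are, for $j\ne k$,

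$$
\begin{aligned}
\langle Z_i\rangle&=\sum_l\frac{u_{il}^2b_l}{d_i}-1,&
\langle Z_i\cos2\theta_j\rangle&=\frac{u_{ij}^2b_j}{2d_i},\\
\langle Z_i\cos\theta_j\cos\theta_k\rangle&=\frac{u_{ij}u_{ik}\sqrt{b_jb_k}}{d_i},&
\langle Z_i\sin\theta_j\sin\theta_k\rangle&=0 .
\end{aligned}
$$

Substitution gives (5). ∎

### B.2 Proof of Corollary 3.2

The first equation of (5) gives $\sum_kK_{jk}b_k=\sum_iu_{ij}^2=1$, so $o_j\le1$. Multiply the second by $\pi_j(2-w_j)$ and sum over $j$. Symmetrize the double sum using

$$
\frac{w_j(2-w_j)-w_k(2-w_k)}{w_j-w_k}=2-w_j-w_k .
$$

With $W=\sum_j\pi_jw_j$, the result is

$$
2-W=\kappa\sum_j\pi_j\Big[\frac{o_j}4+(1-o_j)(w_j-1)\Big].
$$

Solving for $W$ proves the claim. ∎

### B.3 Averaging

Call $I$ *resonant* if $k\cdot\phi(I)\in2\pi\mathbb Z$ for some integer vector with $0<\|k\|_1\le4$. This cannot happen with $\|k\|_1\le2$, since the $\phi_j$ are distinct points of $(0,\pi)$.

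Let $a(I)$ be smooth. On a compact set where $e^{ik\cdot\phi}\ne1$, (4) gives

$$
a(I_t)e^{ik\cdot\theta_t}=\Xi_{t+1}-\Xi_t+O(h),\qquad
\Xi_t=\frac{a(I_t)e^{ik\cdot\theta_t}}{e^{ik\cdot\phi(I_t)}-1}. \tag{7}
$$

**Lemma B.1 (Stable equilibria trap Adam).** *Let $I^*$ be a nonresonant equilibrium of (5) whose Jacobian has all eigenvalues in the open left half-plane. There are a norm and constants $c_0,C>0$ such that, for $I_0$ near $I^*$ and small $h$,*

$$
\|I_t-I^*\|\le e^{-c_0ht}\|I_0-I^*\|+Ch\qquad(t\ge0).
$$

*Moreover, for $0<\|k\|_1\le4$, all limit points of the time averages of $e^{ik\cdot\theta_t}$ are $O(h)$.*

*Proof.* Let $\bar F$ be the field (5). Apply (7) to each nonconstant harmonic of $F$, and subtract $h$ times the sum of the corresponding $\Xi_t$ from $I_t$. This gives $\tilde I_t=I_t+O(h)$ with

$$
\tilde I_{t+1}=\tilde I_t+h\bar F(\tilde I_t)+O(h^2).
$$

In the norm given by a quadratic Lyapunov function for the Jacobian, on a small ball,

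$$
\|\tilde I_{t+1}-I^*\|\le(1-c_0h)\|\tilde I_t-I^*\|+O(h^2).
$$

Induction keeps the trajectory in the ball and proves the bound. Summing (7) with $a=1$ proves the last claim. ∎

## Appendix C A quadratic identity and its consequences

Fix $1\ge\lambda_1>\dots>\lambda_n>0$ and $0<\kappa\le2$. For a probability vector $\rho$, with Euclidean norm $\|\rho\|$, put

$$
\Phi(z)=1+\kappa z\sum_k\frac{\rho_k}{z-\lambda_k},\qquad
\Phi_j(\rho)=1+\kappa\lambda_j\sum_{k\ne j}\frac{\rho_k}{\lambda_j-\lambda_k},\qquad
e_j=2\kappa\rho_j\Phi_j(\rho).
$$

Terms with $\rho_j=0$ are omitted from all sums.

**Lemma C.1 (Quadratic identity).** *For every $\rho$,*

$$
\frac{\Phi(z)^2-1}z=\sum_j\Big[\frac{\kappa^2\rho_j^2z}{(z-\lambda_j)^2}+\frac{e_j}{z-\lambda_j}\Big], \tag{8}
$$

$$
\kappa^2\|\rho\|^2+\sum_je_j=\kappa(2+\kappa), \tag{9}
$$

$$
\frac{1-z}z\big(\Phi(z)^2-\Phi_*(z)^2\big)=\sum_j\Big[\kappa^2\rho_j^2\Big(1+\frac{z(1-z)}{(z-\lambda_j)^2}\Big)+\frac{(1-\lambda_j)e_j}{z-\lambda_j}\Big]. \tag{10}
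$$

*Here $\Phi_*^2$ is read as a rational function. Consequently, for every polynomial $\chi$,*

$$
\Big|\sum_j\rho_j\chi(\lambda_j)-\int\chi\,d\mu_\kappa\Big|\le C_{\kappa,\chi}\Big(\|\rho\|^2+\sum_j(1-\lambda_j)|e_j|\Big). \tag{11}
$$

*Proof.* The two sides of (8) have the same principal parts and vanish at infinity. Comparing their coefficients of $1/z$ at infinity gives (9). Multiplying (8) by $1-z$ and adding (9) gives (10).

On $|z|=2$, both $\Phi$ and $\Phi_*$ have real part at least $1$. So (10) bounds $|\Phi-\Phi_*|$ there by a constant times the bracket in (11). Now integrate $\chi(z)(\Phi-\Phi_*)/(2\pi i\kappa z)$ around this circle. ∎

Call $\rho$

- *balanced* if $(1-\lambda_j)e_j\le\kappa^2\rho_j^2/4$ for all $j$;
- *saturated* if $\Phi_j(\rho)\ge0$ for all $j$.

Put $z_1=1/20$, and note that $z_*\ge1/9$.

**Lemma C.2 (Balanced vectors).** *If $\rho$ is balanced, then $\Phi>0$ on $[0,z_*]$, and*

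$$
\frac1{\lambda_j}<(1+\kappa)^2-\frac{\kappa^2\|\rho\|^2}2\quad\text{whenever }\rho_j>0,\qquad
\Phi(z_1)\ge\Phi_*(z_1)+\frac{\kappa^2\|\rho\|^2}{76}.
$$

*Proof.* Between $0$ and the smallest $\lambda_j$ with $\rho_j>0$, the function $\Phi$ decreases from $1$ to $-\infty$. Let $z_0$ be its zero there. For $0<z\le z_0$, the right side of (10) is at least

$$
\kappa^2\sum_j\rho_j^2\Big[1+\frac{z(1-z)}{(\lambda_j-z)^2}-\frac1{4(\lambda_j-z)}\Big]. \tag{12}
$$

At $z_0$, the left side of (10) equals $(1+\kappa)^2-1/z_0$. Also $\kappa\sum_j\rho_j/(\lambda_j-z_0)=1/z_0$, so (12) is at least $-\kappa/(4z_0)$. Hence

$$
z_0\ge\frac{1-\kappa/4}{(1+\kappa)^2}\ge\frac1{18}>z_1 .
$$

For $z_1\le z\le z_0$, each bracket in (12) is at least $1/2$. When $z\ge1/4$, this follows from $\lambda_j-z\le1-z$. Otherwise it follows from

$$
\frac12+\frac{z(1-z)}{(\lambda_j-z)^2}\ge\frac{\sqrt{2z(1-z)}}{\lambda_j-z}\ge\frac1{4(\lambda_j-z)} .
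$$

Taking $z=z_0$ gives $1/z_0\le(1+\kappa)^2-\kappa^2\|\rho\|^2/2$. This proves the positivity and the support bound. Taking $z=z_1$ gives $19(\Phi^2-\Phi_*^2)(z_1)\ge\kappa^2\|\rho\|^2/2$. Since $\Phi(z_1)$ and $\Phi_*(z_1)$ lie in $(0,1]$, the last claim follows. ∎

**Lemma C.3 (Rigidity).** *Let $\lambda_1=1$. Suppose that $\bar\rho=\mathbb E\rho$ is saturated, where $\rho$ is a random balanced probability vector. Write $\bar\Phi$ and $\bar e_j$ for the quantities attached to $\bar\rho$. Then $\bar\rho$ is supported on $\{\lambda_j>z_*\}$, and*

$$
\|\bar\rho\|^2+\mathbb E\|\rho\|^2+\sum_j(1-\lambda_j)\bar e_j\le C_\kappa\sqrt\Delta .
$$

*Proof.* The function $\Phi$ is affine in $\rho$. So Lemma C.2 gives the support claim and $\bar\Phi(z_*)>0$. Saturation gives $\bar e_j\ge0$.

*Step 1: no large atom.* Suppose $\bar\rho_j>0$, and put $\ell=\max\{\lambda_{j+1},z_*\}$, with $\lambda_{n+1}=0$. The right limit of $\bar\Phi$ at $\ell$ lies in $[0,\infty]$, because it is $\bar\Phi(z_*)$, or $+\infty$, or $\Phi_{j+1}(\bar\rho)$. The left limit at $\lambda_j$ is $-\infty$. Hence $\bar\Phi(z)=0$ for some $z\in[\ell,\lambda_j)$.

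Evaluate (8) at this $z$, discard nonnegative terms, and use (9):

$$
\frac{\kappa^2\bar\rho_j^2z}{(\lambda_j-z)^2}\le\sum_{k\le j}\frac{\bar e_k}{\lambda_k-z}\le\frac{\kappa(2+\kappa)}{\lambda_j-z}.
$$

Thus $\bar\rho_j^2\le(2+\kappa)\Delta/(\kappa z_*)$. It follows that $\|\bar\rho\|^2\le\max_j\bar\rho_j\le C_\kappa\sqrt\Delta$.

*Step 2: the remaining terms.* On the support, $\lambda_j-z_1\ge1/9-1/20$. So (10) at $z_1$ gives

$$
19(\bar\Phi^2-\Phi_*^2)(z_1)+\sum_j\frac{(1-\lambda_j)\bar e_j}{\lambda_j-z_1}\le C_\kappa\|\bar\rho\|^2 .
$$

Averaging the last inequality of Lemma C.2 shows that the first term is at least $\Phi_*(z_1)\kappa^2\,\mathbb E\|\rho\|^2/4$. Step 1 completes the proof. ∎

## Appendix D Proof of Theorem 3.3

For flat $H$, the set $\{d\in\mathbb R\mathbf 1\}$ is invariant under (5). On it put $w=1/d_1$, so that $w_j=\lambda_jw$ and $K_{jk}=w/n$. Define

$$
r_j=\frac{wb_j}n,\qquad \mathbf r=(r_j)_j,\qquad r=\sum_jr_j,\qquad \psi(w)=w^{5/2}(2-w)^{-1/2}.
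$$

Then (5) becomes

$$
\dot w=-\frac\kappa2w(r-1),\qquad
\frac d{d\tau}\log\frac{r_j}{\psi(w_j)}=\Lambda_j:=\frac{\kappa r_j}{4(2-w_j)}-\Phi_j(\mathbf r). \tag{13}
$$

### D.1 Global bounds

**Lemma D.1.** *Every solution of (13) starting with $0<w<2$ and all $r_j>0$ stays in this region for all $\tau\ge0$. It satisfies $\sup r<\infty$ and $\inf w>0$.*

*Proof.* Let $E=\sum_jr_j/\lambda_j$, so that $r\le E\le r/\lambda_n$. The transfer terms cancel in $\dot E$ by antisymmetry. Using $w\psi'(w)/\psi(w)=2+1/(2-w)$ and $r_j\le r$, we get

$$
\dot E\le\sum_j\frac{r_j}{\lambda_j}\Big[-1-\kappa(r-1)+\frac{\kappa(2-r)}{4(2-w_j)}\Big].
$$

This is negative when $r\ge2$, so $E$ and $r$ are bounded.

For small $w$, the same inequality gives

$$
\frac d{d\tau}\log\big(Ew^{-9/4}\big)\le-1+\frac\kappa8+Cw .
$$

Choose $w_0<w(0)$ so small that the right side is negative for $w\le w_0$. Whenever $w\le w_0$, we then have $r\le(\sup E)(w/w_0)^{9/4}$. Thus $\dot w>0$ below a fixed positive level, and $\inf w>0$.

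Finally, $\Lambda_j\ge-C$, so $r_j/\psi(w_j)\ge C^{-1}e^{-C\tau}$. On bounded time intervals this keeps each $r_j$ away from $0$. For $j=1$ it also bounds $\psi(w)$, which keeps $w$ away from $2$. ∎

### D.2 Adam follows the flat system

For $k\ne0$, the function

$$
w\mapsto k\cdot\phi=2\sum_jk_j\arcsin\sqrt{\lambda_jw/2}
$$

is analytic on $(0,2)$. Its Taylor coefficients in $\sqrt w$ are nonzero multiples of $\sum_jk_j\lambda_j^{m+1/2}$, $m\ge0$. These cannot all vanish, by the Vandermonde determinant. So the resonant values of $w$ are isolated.

The states with $w$ resonant and $r=1$ form countably many manifolds of codimension two. Almost every solution of (13) avoids them. At $M_0=0$, the map $(X_0,\bar d)\mapsto(\mathbf r,w)$ is a local diffeomorphism off a null set. Hence, for almost every initial state, the solution $\bar I$ has all $J_j>0$ and has $\dot w\ne0$ at every resonance.

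Fix such a state and a horizon $T$. Stop Adam when it leaves a compact neighborhood of $\bar I([0,T])$. By (4) and Arzelà–Ascoli, every sequence $h\to0$ has a subsequence along which $I_{\lfloor\tau/h\rfloor}$ converges uniformly to a Lipschitz path $I^\infty$.

By (7), before stopping, $I^\infty$ solves (5) on every interval free of resonance. It solves the $d$-equation at all times, since that equation has no resonant harmonics. Given $J^\infty$, the $d$-equation has unique solutions and is tangent to $\mathbb R\mathbf 1$. So $d^\infty$ stays in $\mathbb R\mathbf 1$.

Suppose $I^\infty=\bar I$ up to a time $\tau_0<T$. If $w(\tau_0)$ is resonant, then $\dot w^\infty(\tau_0)\ne0$. In either case some interval $(\tau_0,\tau_1)$ is free of resonance, and uniqueness for (5) extends the agreement. Thus $I^\infty=\bar I$ on $[0,T]$, and no stopping occurs for small $h$.

In particular, the sharpness converges to $w(\tau)<2$. By (3), against continuous test functions,

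$$
\omega_t\nu_t=\sum_jr_j(ht)(1+\cos2\theta_{j,t})\,\delta_{\lambda_j}+o(1).
$$

By (7), $\bar\nu_T$ exists and gives $\lambda_j$ the mass $\int_0^Tr_j\big/\int_0^Tr$.

### D.3 Long-time averages

Since $\log w$ is bounded, $T^{-1}\int_0^Tr\to1$. Hence $\bar\nu=\sum_j\bar\rho_j\delta_{\lambda_j}$, where $\bar\rho=\lim_kT_k^{-1}\int_0^{T_k}\mathbf r$ for some $T_k\to\infty$.

*Step 1: $\bar\rho$ is saturated.* By Lemma D.1, $r_j/\psi(w_j)$ is bounded above. So $\limsup T^{-1}\int_0^T\Lambda_j\le0$. Since $\Lambda_j\ge-\Phi_j(\mathbf r)$ and $\Phi_j$ is affine, $\Phi_j(\bar\rho)\ge0$.

*Step 2: $\bar\rho$ is a mixture of balanced vectors.* For $j\ge2$ we have $2-w_j\ge2(1-\lambda_j)>0$. So the path $(w,r_2,\dots,r_n)$ is bounded and Lipschitz. Let $\mathcal X$ be the closure of its time shifts under locally uniform convergence. This is a compact metrizable space.

On each path in $\mathcal X$, define $r_1$ almost everywhere by the first equation of (13). Its integrals over intervals depend continuously on the path, so $r_1$ is nonnegative and bounded. For $j\ge2$, it enters $\Lambda_j$ linearly with a constant coefficient. Every path in $\mathcal X$ therefore satisfies

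$$
\frac{r_j(T)}{\psi(w_j(T))}=\frac{r_j(0)}{\psi(w_j(0))}\exp\int_0^T\Lambda_j\,d\tau\qquad(j\ge2). \tag{14}
$$

The empirical measures of the shifts over $[0,T_k]$ have a shift-invariant limit point $\mathbb P$ on $\mathcal X$. It satisfies $\mathbb E\int_0^1\mathbf r=\bar\rho$. By Birkhoff's theorem, $\rho=\lim_TT^{-1}\int_0^T\mathbf r$ exists almost surely and $\mathbb E\rho=\bar\rho$. It is a probability vector because $\log w$ is bounded.

Suppose $j\ge2$ and $\rho_j>0$. Then $r_j(T)$ does not tend to zero, so (14) gives $\limsup T^{-1}\int_0^T\Lambda_j\ge0$. Therefore

$$
\Phi_j(\rho)\le\frac{\kappa\rho_j}{8(1-\lambda_j)} .
$$

This is the balance condition for $j$. That condition is automatic when $j=1$ or $\rho_j=0$. So $\rho$ is balanced almost surely. Lemma C.3 and (11) now prove items 1 and 2.

*Step 3: sharpness.* Suppose $s:=2-\limsup w>0$. Then $r_1$ is Lipschitz too, and Step 2 applies to every $j$, with the asymptotic bound $2-w_j\ge s$. It gives $e_j\le\kappa^2\rho_j^2/(2s)$ almost surely. By (9) and $s\le2$,

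$$
\kappa(2+\kappa)\le\frac{5\kappa^2}{2s}\,\mathbb E\|\rho\|^2 .
$$

Lemma C.3 yields $s\le C_\kappa\sqrt\Delta$, which proves item 3. ∎

## Appendix E Proof of Theorem 4.1

Fix $0<\kappa\le1$. In Sections E.1 and E.2, implied constants depend only on $\kappa$. Write $s_j=2/w_j-1$, and let a prime denote $(2/\kappa)\,d/d\tau$. The flat system (13) reads

$$
(\log w)'=1-r,\qquad (\log r_j)'=-\frac2\kappa+(B\mathbf r)_j-(r-1)\Big(\frac52+\frac1{2s_j}\Big), \tag{15}
$$

where

$$
B_{jj}=\frac1{2(2-w_j)}=\frac{1+s_j}{4s_j},\qquad B_{jk}=-\frac{2w_j}{w_j-w_k}=\frac{2(1+s_k)}{s_j-s_k}.
$$

For $j\ne k$, direct computation gives

$$
B_{jk}+B_{kj}=-2,\qquad s_jB_{jk}+s_kB_{kj}=2,\qquad \frac{B_{jk}}{s_j}+\frac{B_{kj}}{s_k}=-\frac{2(1+s_j+s_k)}{s_js_k}. \tag{16}
$$

### E.1 An equilibrium with equal masses

On $0<s_1<\dots<s_n$, maximize

$$
\sum_j\Big[\frac18\log s_j-\frac n\kappa\log(1+s_j)\Big]+\sum_{j<k}\log\frac{s_k-s_j}{(1+s_j)(1+s_k)} .
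$$

Every term is negative, and the sum tends to $-\infty$ at the boundary and at infinity. So a maximum exists. Its critical-point equations are

$$
B\mathbf 1=\frac{2n}\kappa\mathbf 1 . \tag{17}
$$

Put $w_j=2/(1+s_j)$, and take a flat Hessian with eigenvalues $w_j/w_1$. Then $w=w_1$, $\mathbf r=\mathbf 1/n$ is an equilibrium of (15).

Apply Appendix C with nodes $w_j/2$ and $\rho=\mathbf 1/n$. The equations $\Lambda_j=0$ say that $\rho$ is balanced, with equality. Lemma C.2 and (11) give

$$
3-s_j\ge\frac{\kappa^2}{2n},\qquad \frac1n\sum_j\delta_{w_j/2}\to\mu_\kappa\quad(n\to\infty). \tag{18}
$$

Let $S=n^{-1}\sum_js_j^{-1}$ and $S_2=n^{-2}\sum_js_j^{-2}$. Sum (17), first with weights $1$ and then with weights $1/s_j$. By (16),

$$
S=4n\Big(1+\frac2\kappa\Big)-5,\qquad \frac54S_2=S^2+O(S). \tag{19}
$$

In particular $s_1\le1/S$, so $w_1\to2$.

### E.2 Stability

**Lemma E.1.** *For large $n$, the Jacobian of (5) at this equilibrium has all its eigenvalues in the open left half-plane.*

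*Proof. Step 1: directions transverse to the flat set.* Take $\delta d\perp\mathbf 1$ and $\delta J=0$. Then $\delta w_j=-w_j\sum_iu_{ij}^2\,\delta d_i/d_i=0$, so $\delta b_j=0$. The $b_j$ are all equal, and $\sum_ju_{ij}^2=1$ identically. Hence $\delta\dot d=-\frac\kappa2\delta d$.

The tangent space of the flat set is invariant, and the Jacobian acts as $-\kappa/2$ on the quotient by it. It remains to treat (15).

*Step 2: linearization.* Put

$$
\sigma=-\frac{\delta w}w,\qquad \alpha_j=\delta r_j+\frac{5\sigma}{2n},\qquad p=\sum_j\alpha_j .
$$

The off-diagonal entries of $B$ do not depend on $w$. Using (17), the linearized equations are

$$
\sigma'=p-\frac52\sigma,\qquad
n\alpha_j'=(B\alpha)_j-\frac{5\sigma}\kappa-\frac{(1+s_j)\sigma}{4ns_j^2}-\frac{\sigma'}{2s_j}. \tag{20}
$$

Define

$$
\xi=S\sigma,\qquad q=\frac1{nS}\sum_j\frac{\alpha_j}{s_j},\qquad N=\sum_j\frac{3-s_j}4\alpha_j^2,\qquad V=\frac n2\sum_js_j\alpha_j^2 .
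$$

By (18), $N$ is positive definite in $\alpha$. Cauchy–Schwarz, (18) and (19) give

$$
q^2\le\frac N{n^2S^2}\sum_j\Big[\frac4{3s_j^2}+\frac4{3s_j(3-s_j)}\Big]=\Big(\frac{16}{15}+O(n^{-1})\Big)N. \tag{21}
$$

*Step 3: three derivatives.* The second identity in (16) gives $\sum_js_j\alpha_j(B\alpha)_j=p^2-N$. Also $|\sum_js_j\alpha_j|\le3|p|+\sqrt{12nN}$. Since $S\asymp n$, (20) yields

$$
V'=-N+\frac12p^2-\frac14\xi q+O(n^{-1/2})(N+p^2+\xi^2).
$$

By (16) and (17), the $k$-th column sum of $B$ is $1/(2s_k)$ plus a constant that is $O(n)$ and independent of $k$. Summing (20) and using (19),

$$
\frac{p'}S=\frac q2-\frac p2-\frac\xi5+O(n^{-1})(|p|+|\xi|),\qquad \frac{\xi'}S=p+O(n^{-1})|\xi| .
$$

*Step 4: a Lyapunov function.* The quadratic form

$$
\mathcal L=V+\frac1S\Big(\frac32p^2+\frac14\xi p+\frac{29}{80}\xi^2\Big)
$$

is positive definite in $(\alpha,\sigma)$. Up to an error $O(n^{-1/2})(N+p^2+\xi^2)$, its derivative is

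$$
-N-\frac34p^2+\frac32pq-\frac18\xi q-\frac1{20}\xi^2
=-N+\frac{53}{64}q^2-\frac34(p-q)^2-\frac1{20}\Big(\xi+\frac54q\Big)^2 .
$$

We have $\frac{53}{64}\cdot\frac{16}{15}=\frac{53}{60}<1$. By (21), for large $n$ this expression is at most $-c_1(N+p^2+\xi^2)$, with an absolute constant $c_1>0$. It absorbs the error, so $\mathcal L'$ is negative definite. ∎

### E.3 Removing resonances

Take $n\ge5$, and vary the eigenvalues $\lambda_2,\dots,\lambda_n$ of the flat Hessian. By Lemma E.1 the stable equilibrium persists. Its vector $\mathbf w=(w_1,\dots,w_n)$ traces a smooth hypersurface $\Sigma$. We claim that nonresonant points are dense in $\Sigma$.

The matrix $\operatorname{diag}(\mathbf w)^{-1}B$ is a positive diagonal matrix plus an antisymmetric one. So $B$ and its principal submatrices are invertible. The rational function $R(\mathbf w)=\mathbf 1^\top B^{-1}\mathbf 1$ equals $\kappa/2$ on $\Sigma$, because $B\mathbf r=(2/\kappa)\mathbf 1$ and $r=1$ there.

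There are finitely many resonance hypersurfaces. If the claim failed, an open piece of $\Sigma$ would coincide with a piece of one of them. That resonance omits some index $i$, so $\Sigma$ would contain a segment in the direction of $w_i$. The rational function $R$ would then equal $\kappa/2$ along the whole line through this segment.

Let $R_0$ be the analogue of $R$ with mode $i$ deleted. As $w_i\to2$, we have $B_{ii}\to\infty$ and $R\to R_0$. As $w_i\to0$, we have $B_{ii}\to1/4$, $B_{ik}\to0$ and $B_{ki}\to-2$, so $R\to4+9R_0$. These limits cannot both equal $\kappa/2$. This proves the claim.

Stability and nonresonance are open conditions on $H$ among all positive definite matrices. We thus obtain a nonempty open set $\mathcal H$ on which (5) has a stable nonresonant equilibrium, as close as we wish to that of Section E.1.

### E.4 Reading off the observables

Choose $n$ first, then $\mathcal H$, then a small neighborhood of the equilibrium for $I_0$, and finally $h_0$. Lemma B.1 and $w_1\to2$ give the sharpness bounds for all $t$.

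Up to errors that are arbitrarily small at fixed $n$, the vector $d_t$ is a constant multiple of $\mathbf 1$ and the $b_j$ are equal. By (3), the components of $g_t$ and $g_{t+1}$ along $u_j$ are then proportional to $\cos\theta_{j,t}$ and $\cos(\theta_{j,t}+\phi_j)$. Likewise, $f(x_t)$ and the loss at the midpoint are proportional to

$$
\sum_j\frac2{w_j}\cos^2\theta_{j,t}\qquad\text{and}\qquad
\sum_j\Big(\frac2{w_j}-1\Big)\cos^2\Big(\theta_{j,t}+\frac{\phi_j}2\Big).
$$

Every quantity in the theorem is therefore built from sums of the form

$$
\frac2n\sum_j\chi_j\cos(\theta_{j,t}+\varphi_j)\cos(\theta_{j,t}+\tilde\varphi_j)
=\frac1n\sum_j\chi_j\cos(\varphi_j-\tilde\varphi_j)+\frac1n\sum_j\chi_j\cos(2\theta_{j,t}+\varphi_j+\tilde\varphi_j).
$$

The phases $\varphi_j,\tilde\varphi_j$ are fixed. The coefficients $\chi_j$ are bounded uniformly in $n$, because $w_j\ge1/2$ by (18). For the Wasserstein distance, a finite family of test functions depending only on $\delta$ suffices.

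By Lemma B.1, the last sum has long-run mean square at most $\max_j\chi_j^2/(2n)+O_n(h)$. By Chebyshev's inequality, all these sums are as close as we wish to their constant terms, outside a set of steps of upper density at most $\delta$. The constant terms in the denominators are at least $1$.

Now (18) shows that $\nu_t$ is close to $\mu_\kappa$ on the remaining steps. Since $\cos\phi_j=1-w_j$, the active curvature, the gradient cosine and the loss ratio are close to

$$
2\int\lambda\,d\mu_\kappa,\qquad 1-2\int\lambda\,d\mu_\kappa,\qquad 1-\Big(\int\lambda^{-1}d\mu_\kappa\Big)^{-1},
$$

respectively. By (2), these equal $\frac{2+\kappa}{1+\kappa}$, $-\frac1{1+\kappa}$ and $\frac\kappa{2+\kappa}$. ∎
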